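# The Price of Anonymity for Successive Refinement in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much clustered Federated Learning can gain from $R$ rounds of refinement on fresh data when, as in `SR-FCA` of Harshvardhan et al. (2022), each round hands only a clustering to the next. We show that if the clients are treated symmetrically, no refinement rule improves the error exponent of one-shot clustering by more than a constant factor. More generally, suppose that the server knows $j$ of the $m$ clients by name and keeps $b$ additional bits. With at most $C$ clusters, $n$ samples per client per round, normalized separation $\Delta$ and $n\Delta^2\gtrsim\log(mR)$, the minimax probability of misclustering is
$$\exp\Big(-\Theta_C\Big(n\Delta^2\min\big\{R,\ (j+1)\sqrt{1+(2^b-1)R}\big\}\Big)\Big).$$
A symmetric rule can also make progress by keeping too many clusters. If the true clusters are large and $g\ge1$ spare clusters are allowed, the optimal exponent is of order $n\Delta^2\min\{R,\sqrt{2^bm^gR}\}$.

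## 1 Introduction

In Federated Learning (FL), clients with different data distributions are often poorly served by one model. Clustered FL groups similar clients and trains a model for each group (Sattler et al., 2019; Mansour et al., 2020; Ghosh et al., 2020). Since the groups are unknown, most algorithms revise them over several rounds.

The algorithm `SR-FCA` of Harshvardhan et al. (2022) does this in an unusually economical way. A step called `ONE_SHOT` thresholds the distances between local models. After that, the algorithm iterates $\mathcal C_r\leftarrow\texttt{REFINE}(\mathcal C_{r-1})$. In the version analyzed in their multi-step theorem, each step draws fresh data and recomputes all models, so only the clustering survives from round to round. That theorem asserts that the error decays exponentially in the number $R$ of steps.

The assertion cannot hold for all $R$. Take a quadratic loss and data in $\{\pm1\}$ with nonnegative means, as in Appendix C. With probability at least $4^{-n}$, two clients from different clusters both draw only $+1$ in the last round. They then have the same local model and are reassigned together, whatever happened earlier.

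This particular failure looks easy to repair. The rule could be reluctant to move a client, and could become more reluctant over time. We therefore ask:

> *What is the smallest error that any rule can reach in $R$ rounds, if all it passes on is a clustering?*

The answer depends on a property that is usually taken for granted: the rule does not care how the clients are numbered.

### 1.1 Our Contributions

#### 1.1.1 Optimal rates

We determine the minimax error exponent up to constant factors. The table gives it in units of the one-shot exponent $n\Delta^2$.

| Available to the server | Exponent | Rounds of exponential decay |
|---|---|---|
| The clustering, anonymous clients | $1$ | $\Theta(1)$ |
| The clustering, $j$ named clients | $\min\{R,j+1\}$ | $\Theta(j+1)$ |
| The same, and $b\ge1$ bits | $\min\{R,(j+1)\sqrt{2^bR}\}$ | $\Theta(2^b(j+1)^2)$ |
| Anonymous clients, $g\ge1$ spare clusters, $b\ge0$ bits | $\min\{R,\sqrt{2^bm^gR}\}$ | $\Theta(2^bm^g)$ |

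The last row assumes clusters of size $\Omega(m)$. The lower bounds allow randomized rules that change from round to round and see all raw data of the current round.

Names say nothing about which cluster a client belongs to. Nevertheless, the first two rows show that they can improve the exponent by a factor of $m$.

#### 1.1.2 Technical Novelty

Fresh data reveal most of the true clustering in every round, so much of the stored clustering is redundant. Our algorithm overwrites the redundant part with a counter. It needs names to restore what it has overwritten.

For the lower bounds, the obstacle is that a clustering has exponentially many values. A bound that merely counts memory states is useless until $R$ is exponential in $m$. We instead charge each state to at most one hypothesis. We also show that a state that puts two anonymous clients from different clusters together need not be charged at all.

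## 2 Related Work

`IFCA` (Ghosh et al., 2020) and its robust variant (Tao et al., 2023) carry real-valued cluster models between rounds, and so lie outside our model. We know of no earlier lower bound for general refinement rules that carry only a clustering.

The closest literature concerns testing with finite memory (Cover, 1969; Hellman and Cover, 1970), surveyed by Berg et al. (2023). Koplowitz (1975) showed that time-varying tests of $M$ hypotheses in general need $M+1$ states for vanishing error. This anticipates the existence of an error floor when $b=0$. We determine the size of the floor and its dependence on symmetry. For two hypotheses, two states and finite divergences, Tay et al. (2008) proved the lower bound $\Omega(e^{-cR^a})$ for every $a>1/2$. The recent work of Managoli and Prabhakaran (2026) also concerns two hypotheses.

The square-root tradeoff itself is not new. Wang (2024) proved that a deterministic program with $V$ states can approximate the number of ones in $T$ bits to within $T/2-\Theta(\sqrt{TV})$, and no better. Our voting routine and our area argument are indebted to this result and its potential function. Our contribution is the dependence on clients, names and spare clusters.

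We also use the majority algorithm of Boyer and Moore (1991) and Witsenhausen's (1976) idea of coding with side information by graph colouring. Impossibility proofs by symmetry in anonymous systems go back to Angluin (1980).

## 3 Problem Formulation

There are $m$ clients. In each round, client $i$ draws $n$ new independent samples from $\mathcal D_i$. For a loss $f(w,z)$ on a compact convex set $\mathcal W\subset\mathbb R^d$, let $w_i^\star$ minimize $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w,z)$.

Let $\mathcal P_C$ be the set of partitions of $[m]$ into at most $C$ unlabelled blocks. Throughout, $2\le C\le m/4$. The bound $C$ is known, but the number of clusters need not be. In `SR-FCA`, the size parameter $t$ gives such a bound, $\lfloor m/t\rfloor$.

**Definition 1 (Clustering structure; Harshvardhan et al., 2022).** An *instance* is a tuple $(\mathcal D_i)_{i\in[m]}$ with a partition $\mathcal C^\star\in\mathcal P_C$ such that $\|w_i^\star-w_{i'}^\star\|$ is at most $\epsilon_1$ within blocks and at least $\epsilon_2>\epsilon_1$ across blocks. A partition, or an instance, is *balanced* if every block has at least $m/(2C)$ clients.

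**Definition 2 (Refinement scheme).** A scheme with $b$ bits and $g$ spare clusters has states $s=(x,u)\in\mathcal P_{C+g}\times[U]$, where $U=2^b$. It starts in a fixed state $s_0$. In round $r$ it sees the fresh data $Z_r$ of all clients and draws $s_r$ from a kernel $\mathsf K_r(\cdot\mid s_{r-1},Z_r)$. It errs if the partition in $s_R$ is not $\mathcal C^\star$.

**Definition 3 (Named clients).** The scheme has $j$ *named* clients if
$$\mathsf K_r(\pi s'\mid\pi s,\pi Z)=\mathsf K_r(s'\mid s,Z)$$
for every permutation $\pi$ of $[m]$ that fixes $1,\dots,j$. Here $\pi(x,u)=(\pi x,u)$. The other clients are *anonymous*.

Thus $j=0$ means full symmetry, and $j=m$ imposes no condition. A scheme may know the loss and all parameters.

**Remark 1.** With resampling and symmetric tie-breaking, `SR-FCA` is a scheme with $b=j=0$, except that it may leave clients unassigned. A set of unassigned clients is extra memory, much like a spare cluster.

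For partitions $x,y$ of the same set, let $\rho(x,y)$ be the least number of elements whose deletion makes them equal. This is a metric, and restriction to a subset does not increase it.

## 4 Algorithm: `CODED-REFINE`

We describe four subroutines and then combine them.

### 4.1 `GUESS()`

Each client minimizes its empirical risk on the current data. As in `ONE_SHOT`, we join two clients if their models are within $\lambda=(\epsilon_1+\epsilon_2)/2$.

The *cost* of $x\in\mathcal P_C$ is the least number of clients to delete so that two remaining clients are adjacent exactly when they share a block of $x$. The guess $Y_r$ of round $r$ is a uniformly random partition of least cost.

### 4.2 `VOTE(T,V)`

This routine reads $T$ symbols and looks for a value that almost all of them share. It stores one earlier symbol, the *candidate*, and a counter with $V\ge2$ values. It accesses symbols only by copying them and testing equality.

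The first symbol becomes the candidate. If $T<4$, we return it. Otherwise set
$$v=\lfloor\min\{V/2,T/4\}\rfloor,\qquad N=\lfloor\sqrt{T/(4v)}\rfloor,$$
and run $N$ epochs of the following form.

1. **Check.** Read $2Nv$ symbols and count the matches with the candidate, stopping the count at $v$.
2. **Replace.** Read $2v-1$ symbols. If the count reached $v$, ignore them. Otherwise run the Boyer–Moore algorithm on them, starting with counter $0$.

We return the final candidate. Recall that Boyer–Moore adopts the current symbol as candidate when its counter is $0$. It then raises the counter on a match and lowers it on a mismatch. It ends with the strict majority symbol whenever one exists.

### 4.3 `STORE()`

Suppose that $j\ge j_0:=\max\{100,2C\}$. Let $\Pi_c$ be the set of partitions of $[j]$ into exactly $c$ blocks. We always list these blocks in order of their least elements.

For $2\le c\le C$, we colour $\Pi_c$ with colours $1,\dots,q_c$ so that distinct partitions of the same colour are more than $j/20$ apart. We also fix an injection
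$$\iota_c:\{0,1,\dots,q_c\}\times[j^2]\to\Pi_c .$$
Lemma 3 shows that both choices are possible. The only element of $\Pi_1$ gets colour $0$.

Let $x\in\mathcal P_C$ restrict to $(J_1,\dots,J_c)$ on $[j]$. Its blocks are then $J_1\cup A_1,\dots,J_c\cup A_c$ and a family $\mathcal A$ of blocks without named clients. The sets $A_i$ consist of anonymous clients and may be empty. The *signature* of $x$ is
$$\chi(x)=\big(A_1,\dots,A_c;\ \mathcal A;\ \text{colour of }(J_1,\dots,J_c)\big).$$

`STORE` writes a signature of colour $q$ and a number $a\in[j^2]$ into a single partition.

- If $c\ge2$, let $(J'_1,\dots,J'_c)=\iota_c(q,a)$. Use the blocks $J'_i\cup A_i$ and those of $\mathcal A$.
- If $c=1$, remove a uniformly random block from $\mathcal A$ and call it $A_2$, taking $A_2=\emptyset$ if $\mathcal A$ is empty. Then proceed as above with $\iota_2(0,a)$.

### 4.4 `SPLIT()`

Spare clusters can hold a counter without any names. Let $m'=\lfloor m/(2C(g+1))\rfloor$, and identify counter values with $g$-element subsets of $[m']$. To write such a subset into a balanced partition, choose a smallest block uniformly at random. Cut out of it $g$ uniformly random disjoint pieces whose sizes are the elements of the subset.

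### 4.5 The complete algorithm

**Algorithm 1 (`CODED-REFINE`, $g=0$).**

If $R=1$, or if $j<j_0$ and $b=0$, return $Y_1$. If $j<j_0$ and $b\ge1$, run `VOTE`$(R,U)$ on the guesses. Otherwise let $T=\lfloor R/2\rfloor$ and run two phases.

1. For $T$ rounds, run `VOTE`$(T,Uj^2)$ on the signatures $\chi(Y_r)$. Keep its candidate and counter in the state, using `STORE` and the $b$ bits. Call the result $\hat\chi$.
2. In each of the next $T$ rounds, let $G_r$ be the partition with signature $\hat\chi$ whose restriction to $[j]$ is closest to that of $Y_r$. Break ties by a fixed order on partitions of $[j]$. If $b=0$, return the first $G_r$. If $b\ge1$, run `VOTE`$(T,U)$ on the $G_r$.

**Algorithm 2 ($j=0$, $g\ge1$, balanced instances).**

Restrict `GUESS` to balanced partitions. Run `VOTE`$\big(R,U\binom{m'}{g}\big)$ on the guesses, keeping the counter with `SPLIT` and the $b$ bits. In the last round, write the candidate without splitting it.

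### 4.6 Discussion

Both algorithms satisfy Definition 2. The round number determines the position in the schedule, and unused rounds leave the state unchanged. In Phase 2 every candidate has signature $\hat\chi$, so $\hat\chi$ needs no separate storage.

Each operation commutes in distribution with permutations of the anonymous clients. Leaving invalid encodings unchanged therefore gives Definition 3 as well. We make no claim of computational efficiency.

## 5 Theoretical Guarantees

Set $\Delta=\mu(\epsilon_2-\epsilon_1)/\hat L$, with $\mu$ and $\hat L$ as follows.

**Assumption 1 (Loss).** For every $z$, the function $f(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f(w,z)\|\le\hat L$ on $\mathcal W$.

**Assumption 2 (Sample size).** $n\Delta^2\ge256\log(mR)$.

**Assumption 3 (Separation).** $\epsilon_1\le\epsilon_2/2$ and $\Delta\le1/(8C)$.

Assumption 1 follows from the assumptions of Harshvardhan et al. (2022), and our hard instances satisfy theirs too. Assumption 3 is needed only for the lower bounds.

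We begin with the subroutines. Call a client *bad* in a round if its local model is at distance at least $(\epsilon_2-\epsilon_1)/4$ from $w_i^\star$. Let $B_r$ be the number of bad clients in round $r$.

**Lemma 1 (`GUESS`).** *Under Assumptions 1 and 2, each client is bad with probability at most $e^{-n\Delta^2/128}$, independently across clients and rounds. Moreover, $\rho(Y_r,\mathcal C^\star)\le2B_r$.*

**Lemma 2 (`VOTE`).** *The routine uses at most $T$ symbols and $V$ counter values. If fewer than $\frac1{12}\min\{T,\sqrt{VT}\}$ symbols differ from a value $y^\star$, it returns $y^\star$.*

**Lemma 3 (`STORE` and `SPLIT`).** *For $j\ge j_0$, the colourings and injections of Section 4.3 exist. The output of `STORE` lies in $\mathcal P_C$, that of `SPLIT` lies in $\mathcal P_{C+g}$, and each output determines the corresponding input.*

These lemmas are proved in Appendix A.

For a given loss, the minimax error is the infimum over schemes of the worst-case probability of error over instances. Let $\mathsf{Err}$ be its supremum over all dimensions, domains and losses satisfying Assumption 1.

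**Theorem 5.1 (Names and bits).** *Let $g=0$, $0\le j\le m$ and $b\ge0$. Under Assumptions 1–3,*
$$\log\frac1{\mathsf{Err}}=\Theta(n\Delta^2\,\Psi),\qquad \Psi=\min\Big\{R,\ (j+1)\sqrt{1+(2^b-1)R}\Big\},$$
*with constants depending only on $C$. If $b=0$, then even without Assumption 2,*
$$\mathsf{Err}\ge2^{-4(j+1)n-6}\qquad\text{for every }R .$$

**Remark 2 (Symmetric refinement).** For $b=j=0$, a single call to `GUESS` is optimal up to the constant in the exponent. The lower bound holds even when $\epsilon_1=0$, the clusters are balanced, and their number, sizes and distributions are known.

**Remark 3 (One bit).** With all clients named and $b=0$, the exponent grows linearly for $\Theta(m)$ rounds and then stalls. One extra bit extends the linear growth to $\Theta(m^2)$ rounds.

**Theorem 5.2 (Spare clusters).** *Let $j=0$, $g\ge1$, $b\ge0$ and $m\ge2C(g+1)^2$, and restrict to balanced instances. Under Assumptions 1–3,*
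$$\log\frac1{\mathsf{Err}}=\Theta\Big(n\Delta^2\min\big\{R,\sqrt{2^bm^gR}\big\}\Big),$$
*with constants depending only on $C$ and $g$.*

**Remark 4 (Merging).** The `MERGE` step of `SR-FCA` reunites the pieces of a split cluster in every round. By Theorems 5.1 and 5.2, such pieces are useful to a symmetric rule. Each spare cluster is worth $\log_2m\pm O(1)$ bits.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

# Appendix

## A Analysis of the Subroutines

### A.1 Proof of Lemma 1

Let $\hat w$ minimize the empirical risk $f_i$ of client $i$. Strong convexity and the optimality conditions at $\hat w$ and $w_i^\star$ give
$$\mu\|\hat w-w_i^\star\|^2\le\langle\nabla f_i(\hat w)-\nabla f_i(w_i^\star),\hat w-w_i^\star\rangle\le\langle\nabla F_i(w_i^\star)-\nabla f_i(w_i^\star),\hat w-w_i^\star\rangle .$$
So a bad client has $\xi:=\|\nabla f_i(w_i^\star)-\nabla F_i(w_i^\star)\|\ge\hat L\Delta/4$.

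We have $\mathbb E\xi\le\hat L/\sqrt n\le\hat L\Delta/8$, and one sample changes $\xi$ by at most $2\hat L/n$. McDiarmid's inequality gives $\Pr[\xi\ge\mathbb E\xi+a]\le e^{-na^2/(2\hat L^2)}$. Taking $a=\hat L\Delta/8$ proves the first claim.

Two clients that are not bad are adjacent exactly when they share a block of $\mathcal C^\star$. Hence $\mathcal C^\star$ has cost at most $B_r$, and so does $Y_r$. Outside the union of the two deleted sets, both partitions describe the same graph. Thus $\rho(Y_r,\mathcal C^\star)\le2B_r$. The same argument applies to the balanced version of `GUESS` on balanced instances. ∎

### A.2 Proof of Lemma 2

If $T<4$, the hypothesis says that all symbols equal $y^\star$. Let $T\ge4$, so that $v,N\ge1$.

The routine reads $1+N(2Nv+2v-1)\le4N^2v\le T$ symbols. A check uses $v+1\le2v$ counter values. A replacement uses one value for "ignore" and the values $0,\dots,2v-2$, since the counter is reset on its last symbol. So $2v\le V$ values suffice.

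Since $v\ge\min\{V,T\}/8$, we have
$$Nv\ge\tfrac14\sqrt{Tv}\ge\tfrac1{12}\min\{T,\sqrt{VT}\}.$$
Thus fewer than $Nv$ symbols are wrong, and the candidate $y^\star$ passes every check.

Some epoch has fewer than $v$ wrong symbols. In that epoch a wrong candidate fails the check, and $y^\star$ is a strict majority of the next $2v-1$ symbols. The candidate is therefore $y^\star$ from the end of that epoch on. ∎

### A.3 Proof of Lemma 3

Let $l=\lfloor j/20\rfloor$ and $2\le c\le C$. Every element of $\Pi_c$ within distance $l$ of a given one arises by deleting $l$ clients and reinserting them one at a time. Each insertion has at most $c$ choices. Hence a ball of radius $l$ has size at most
$$\binom jl c^l\le2^{0.29j}c^{0.05j}\le c^{0.34j}.$$
Greedy colouring gives the required colouring with $q_c\le c^{0.34j}$.

Placing the first $c$ clients in different blocks shows that $|\Pi_c|\ge c^{j-c}\ge c^{j/2}$. For $j\ge100$ we have $2j^2\le2^{0.16j}$. Therefore $(q_c+1)j^2\le|\Pi_c|$, and $\iota_c$ exists.

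`STORE` preserves the number of blocks, except that it turns the one-block partition into two blocks. Restricting its output to $[j]$ and inverting the injection recovers $(q,a)$. The sets $A_i$ and the family $\mathcal A$ can then be read off. The value $q=0$ signals that $c=1$, in which case a nonempty $A_2$ is returned to $\mathcal A$.

In `SPLIT`, the chosen block has at least $(g+1)m'$ clients, so at least $m'$ remain after the cuts. The resulting $g+1$ pieces are strictly smaller than every other block. Merging the $g+1$ smallest blocks recovers the partition, and the $g$ smallest sizes give the counter. ∎

## B Proof of the Upper Bounds

Let $B=\sum_rB_r$. For $\phi>0$, Lemma 1, Assumption 2 and a union bound over sets of $\lceil\phi\rceil$ client–round pairs give
$$\Pr[B\ge\phi]\le\big(mR\,e^{-n\Delta^2/128}\big)^{\lceil\phi\rceil}\le e^{-\phi n\Delta^2/256}.\tag{1}$$
At most $B$ of the guesses $Y_r$ differ from $\mathcal C^\star$.

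**Theorem 5.1.** By (1), it suffices to show that Algorithm 1 is correct whenever $B<\kappa\Psi$, for some $\kappa>0$ depending only on $C$. Note that $\Psi\le\min\{R,(j+1)\sqrt{UR}\}$.

If $R=1$, or if $j<j_0$ and $b=0$, then $\Psi\le j_0$. So $B<\Psi/j_0$ forces $B=0$. If $j<j_0$ and $b\ge1$, Lemma 2 gives correctness for $B<\Psi/(12j_0)$.

In the remaining case $T\ge R/3$ and $j\ge(j+1)/2$, so
$$\min\{T,j\sqrt{UT}\}\ge\Psi/4 .$$
By Lemmas 2 and 3, Phase 1 returns $\chi(\mathcal C^\star)$ if $B<\Psi/48$.

Suppose that it does. The restrictions to $[j]$ of distinct partitions with this signature are more than $j/20$ apart. Hence $G_r\ne\mathcal C^\star$ implies $\rho(Y_r,\mathcal C^\star)>j/40$, and so $B_r>j/80$. At most $80B/j$ of the $G_r$ are therefore wrong.

If $b=0$, then $\Psi\le2j$, and none is wrong when $B<\Psi/160$. If $b\ge1$, Lemma 2 applies when $B<\frac j{960}\min\{T,\sqrt{UT}\}$, and this threshold is at least $\Psi/3840$. ∎

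**Theorem 5.2.** Here $m'\ge g+1$. Thus $\binom{m'}g\ge2$ and $\binom{m'}g\ge(m'/g)^g=\Omega_{C,g}(m^g)$. By Lemmas 2 and 3, Algorithm 2 is correct whenever
$$B<\tfrac1{12}\min\Big\{R,\sqrt{U\tbinom{m'}gR}\Big\}.$$
Now apply (1). ∎

## C Proof of the Lower Bounds

### C.1 Preliminaries

**Hard instances.** Take
$$\mathcal W=\Big[-\frac{\hat L}{2\mu},\frac{\hat L}{2\mu}\Big],\qquad f(w,z)=\frac\mu2w^2-\frac{\hat L}2zw,\qquad z\in\{\pm1\}.$$
This loss satisfies Assumption 1. For $c\in[C]$, let $Q_c$ have mean $\gamma_c=4(c-1)\Delta\in[0,\frac12]$. The population minimizers $\hat L\gamma_c/(2\mu)$ are spaced $2(\epsilon_2-\epsilon_1)\ge\epsilon_2$ apart. Every labelling $\theta:[m]\to[C]$ thus defines an instance, with $\mathcal D_i=Q_{\theta(i)}$. Write $[\theta]$ for its partition.

Likelihood ratios between the $Q_c$ are at most $2$, and
$$\chi^2(Q_c\|Q_{c'})=\frac{(\gamma_c-\gamma_{c'})^2}{1-\gamma_{c'}^2}\le22C^2\Delta^2 .$$
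Put $K=22C^2n\Delta^2$ and $h=2(j+1)$. Suppose that $\theta,\theta'$ differ at no more than $h$ clients, and let $\varphi\in[0,1]$ be a function of one round of data. The Cauchy–Schwarz and AM–GM inequalities give
$$\mathbb E_{\theta'}\varphi\le\sqrt{e^{hK}\mathbb E_\theta\varphi}\le Re^{hK}\,\mathbb E_\theta\varphi+\frac1{4R}.$$
Also $\mathbb E_{\theta'}\varphi\le2^{hn}\mathbb E_\theta\varphi$.

Fix a scheme, and let $P_r^\theta(s,\cdot)$ be its transition law in round $r$ under $\theta$. For such $\theta,\theta'$ and every set $A$ of states,
$$P_r^{\theta'}(s,A)\le\Gamma P_r^\theta(s,A)+\zeta,\qquad\Gamma=\min\{Re^{hK},2^{hn}\},\quad\zeta=\frac1{4R}.\tag{2}$$

Let $e_r(s,\theta)$ be the probability of error under $\theta$ when the scheme is in state $s$ after round $r$. Then
$$e_{r-1}(s,\theta)=\sum_{s'}P_r^\theta(s,s')\,e_r(s',\theta).\tag{3}$$
For each permutation $\pi$ of the anonymous clients, Definition 3 gives
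$$P_r^{\pi\theta}(\pi s,\pi s')=P_r^\theta(s,s'),\qquad e_r(\pi s,\pi\theta)=e_r(s,\theta).\tag{4}$$

**Neighbours and blind states.** We choose a set $\mathcal H$ of labellings, a set $\mathcal N(\theta)$ of *neighbours* for each $\theta\in\mathcal H$, and a set of *blind* states.

If $j\le m/2$, fix labels for the anonymous clients, using the $C$ labels as evenly as possible. Each label is used at least twice, since $m-j\ge2C$. Let $\mathcal H$ consist of the $C^j$ extensions to the named clients. The neighbours of $\theta$ are the other members of $\mathcal H$ and all $\tau\theta$, where $\tau$ swaps two anonymous clients with different labels. A state is blind if one of its blocks contains two such clients.

If $j>m/2$, let $\mathcal H$ contain one labelling for each partition in $\mathcal P_C$, with labels in order of first appearance. Set $\mathcal N(\theta)=\mathcal H\setminus\{\theta\}$. No state is blind.

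In both cases the following facts hold.

- **(F1)** The set $\mathcal N(\theta)$ is nonempty and contains $\mathcal H\setminus\{\theta\}$. Every neighbour $\theta'$ has $[\theta']\ne[\theta]$, and (2) holds for the pair in both directions.
- **(F2)** For each blind $s$ there is a transposition $\tau$ of anonymous clients with $\tau s=s$ and $\tau\theta\in\mathcal N(\theta)$ for all $\theta\in\mathcal H$.
- **(F3)** If $g=0$, exactly $U|\mathcal H|$ states are not blind.

For (F1), a swap changes the partition because each label is used at least twice. Neighbours differ at no more than $\max\{j,2\}\le h$ clients in the first case and $m\le h$ in the second. Fact (F2) is immediate from the definition.

For (F3), only the first case needs an argument. A partition that is not blind separates the $C$ anonymous label classes. Since it has at most $C$ blocks, each block contains exactly one whole class. It is therefore $[\theta]$ for a unique $\theta\in\mathcal H$.

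Let $\varepsilon$ be the largest error of the scheme over $\mathcal H$ and all neighbours, and let $k=\log(1/\varepsilon)$.

Some $\theta\in\mathcal H$ has a neighbour $\theta'$ that differs from it at no more than two clients. Apply Cauchy–Schwarz to all $R$ rounds and the event that the output is $[\theta']$. This gives $(1-\varepsilon)^2\le e^{2RK}\varepsilon$, so
$$k\le2RK+\log4.\tag{5}$$

### C.2 Schemes that keep only the clustering

**Lemma 4.** *If $b=g=0$, then $\varepsilon>1/(64\Gamma^2)$.*

*Proof.* Suppose that $\varepsilon\le1/(64\Gamma^2)$. For $\theta\in\mathcal H$, let $\sigma_r(\theta)$ be a state minimizing $e_r(\cdot,\theta)$, and let $\varepsilon_r(\theta)$ be the minimum. By (3),
$$0=\varepsilon_R(\theta)\le\dots\le\varepsilon_0(\theta)\le\varepsilon .$$
Set $\eta_r=(1-\zeta)^{R-r}/(4\Gamma)$. Then $\frac3{16\Gamma}\le\eta_r\le\frac1{4\Gamma}$, and so $\eta_r-\varepsilon\ge\frac1{8\Gamma}$.

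We prove the following for all $\theta\in\mathcal H$, by downward induction on $r$.

- **(i)** $1-e_r(\sigma_r(\theta),\theta')\le8\Gamma^2\varepsilon_r(\theta)+(R-r)\zeta$ for every $\theta'\in\mathcal N(\theta)$.
- **(ii)** $e_r(s,\theta)\ge\eta_r$ for every $s\ne\sigma_r(\theta)$.

The right side of (i) is at most $\frac18+\frac14$. So (i) implies $e_r(\sigma_r(\theta),\theta')\ge\frac12$.

At $r=R$ we have $\sigma_R(\theta)=[\theta]$, and both claims hold. Assume them at $r$, and write $\sigma=\sigma_r(\theta)$.

*Claim (i) at $r-1$.* Let $q$ be the probability under $\theta$ that $\sigma_{r-1}(\theta)$ does not move to $\sigma$. By (3) and (ii),
$$\varepsilon_{r-1}(\theta)\ge(1-q)\varepsilon_r(\theta)+q\eta_r,$$
so $q\le8\Gamma(\varepsilon_{r-1}(\theta)-\varepsilon_r(\theta))$. Under a neighbour $\theta'$, the same event has probability at most $\Gamma q+\zeta$. Hence
$$1-e_{r-1}(\sigma_{r-1}(\theta),\theta')\le1-e_r(\sigma,\theta')+8\Gamma^2\big(\varepsilon_{r-1}(\theta)-\varepsilon_r(\theta)\big)+\zeta ,$$
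which gives (i).

*Claim (ii) at $r-1$, for blind $s$.* Take $\tau$ from (F2). By (4) and (i),
$$e_r(\tau\sigma,\theta)=e_r(\sigma,\tau\theta)\ge\tfrac12 .$$
In particular, $\tau\sigma\ne\sigma$. Put $p=P_r^\theta(s,\sigma)$ and $p'=P_r^\theta(s,\tau\sigma)$. Since $\tau s=s$, (4) gives $p'=P_r^{\tau\theta}(s,\sigma)$. Then (2) gives $\Gamma p'\ge p-\zeta$. In words, a blind state cannot move to the best state without risking a move to its mirror image.

Using (ii) at $r$ and $\eta_r\le\Gamma\eta_r\le\frac14$, we get
$$e_{r-1}(s,\theta)\ge(1-p-p')\eta_r+\frac{p'}2\ge(1-p)\eta_r+\frac{p'}4\ge(1-p+\Gamma p')\eta_r\ge(1-\zeta)\eta_r=\eta_{r-1}.$$

*Claim (ii) at $r-1$, for the other states.* Since $\eta_{r-1}>\varepsilon$, no $\sigma_{r-1}(\theta)$ is blind. For distinct $\theta,\theta'\in\mathcal H$, claim (i) at $r-1$ gives
$$e_{r-1}(\sigma_{r-1}(\theta'),\theta)\ge\tfrac12 .$$
Thus $\sigma_{r-1}$ is injective. By (F3), it maps $\mathcal H$ onto the states that are not blind. The last display now proves (ii) for these states, which completes the induction.

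Finally, $e_0(s_0,\theta)\le\varepsilon<\eta_0$, so (ii) forces $s_0=\sigma_0(\theta)$. By (i), the scheme errs with probability at least $\frac12$ on a neighbour of $\theta$. This is a contradiction. ∎

### C.3 Schemes with additional memory

For a state $s$ and a labelling $\theta$, define
$$\alpha_r(s,\theta)=\min\Big\{k,\log\frac1{e_r(s,\theta)}\Big\}-\frac{R-r}R .$$
For $\theta\in\mathcal H$, let $\beta_r(s,\theta)=\max_{\theta'\in\mathcal N(\theta)}\alpha_r(s,\theta')$. We say that $s$ *favours* $\theta$ at time $r$ if $\alpha_r(s,\theta)>\beta_r(s,\theta)$.

**Lemma 5.** *Suppose that, for each $r$, there are at most $M|\mathcal H|$ distinct triples $(\theta,\alpha_r(s,\theta),\beta_r(s,\theta))$ in which $s$ favours $\theta$. Then, with $\ell=\log(4R\Gamma)$,*
$$k\le1+\ell+\ell\sqrt{2MR}.$$

*Proof.* For $\theta\in\mathcal H$, consider the planar region
$$\mathcal S_r(\theta)=\bigcup_s\ (-\infty,\alpha_r(s,\theta)]\times(-\infty,\beta_r(s,\theta)].$$
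We first show that, as $r$ decreases, this region grows only near its corners.

Let $(y,y')\in\mathcal S_{r-1}(\theta)\setminus\mathcal S_r(\theta)$. Choose a state $s$ and a neighbour $\theta'$ with
$$y\le\alpha:=\alpha_{r-1}(s,\theta),\qquad y'\le\beta:=\beta_{r-1}(s,\theta)=\alpha_{r-1}(s,\theta').$$
Let $A=\{s':\alpha_r(s',\theta)<y\}$. Since $(y,y')\notin\mathcal S_r(\theta)$, every $s'\notin A$ has $\alpha_r(s',\theta')<y'$.

We have $y+(R-r)/R<k$, so every $s'\in A$ satisfies $e_r(s',\theta)>e^{-y-(R-r)/R}$. Also $e_{r-1}(s,\theta)\le e^{-\alpha-(R-r+1)/R}$. Applying Markov's inequality to (3), and arguing in the same way for $\theta'$, we obtain
$$P_r^\theta(s,A)\le e^{-(\alpha-y)-1/R},\qquad P_r^{\theta'}(s,A^c)\le e^{-(\beta-y')-1/R}.$$
Together with (2), these give
$$\frac1{2R}\le1-e^{-1/R}\le P_r^{\theta'}(s,A)<\Gamma e^{-(\alpha-y)}+\frac1{4R}.$$
Hence $\alpha-y<\ell$. Exchanging $(\theta,A)$ with $(\theta',A^c)$ gives $\beta-y'<\ell$. So $(y,y')$ lies in the square $(\alpha-\ell,\alpha]\times(\beta-\ell,\beta]$.

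We may assume that $k>1+\ell$. Consider the triangle
$$\mathcal T=\{(y,y'):\ 0<y'\le y-\ell,\ \ y\le k-1\},$$
whose area is $(k-1-\ell)^2/2$. If the point above lies in $\mathcal T$, then $\beta<y'+\ell\le y\le\alpha$, so $s$ favours $\theta$ at time $r-1$. Therefore
$$\sum_{\theta\in\mathcal H}\operatorname{area}\big(\mathcal S_r(\theta)\cap\mathcal T\big)$$
grows by at most $M|\mathcal H|\ell^2$ when $r$ decreases by one.

At $r=R$, no state is correct for both $\theta$ and a neighbour. Thus $\min\{\alpha_R,\beta_R\}=0$ for every state, and the sum is $0$. At $r=0$, the initial state has $\alpha_0=\beta_0=k-1$, so every $\mathcal S_0(\theta)$ contains $\mathcal T$. It follows that $(k-1-\ell)^2/2\le MR\ell^2$. ∎

### C.4 Completing the proofs

Under Assumption 2,
$$1\le\ell\le hK+\log(4R^2)\le2hK=O_C\big((j+1)n\Delta^2\big),$$
and (5) gives $k=O_C(Rn\Delta^2)$.

**Theorem 5.1.** If $b=0$, Lemma 4 gives $k\le\log(64\Gamma^2)\le3\ell$. With (5), this proves $k=O_C(n\Delta^2\Psi)$. Lemma 4 does not use Assumption 2, and $\Gamma\le2^{2(j+1)n}$. Hence $\varepsilon\ge2^{-4(j+1)n-6}$ for every $R$.

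Now let $b\ge1$. By (F2) and (4), a blind state satisfies $e_r(s,\tau\theta)=e_r(s,\theta)$, so it favours no labelling. By (F1), every other state favours at most one. By (F3), Lemma 5 applies with $M=U$ and gives $k\le4\ell\sqrt{UR}$. Since $UR\le2(1+(U-1)R)$, combining this with (5) again yields $k=O_C(n\Delta^2\Psi)$. ∎

**Theorem 5.2.** Here $j=0$ and $\mathcal H=\{\theta\}$. Both $\theta$ and its neighbours are balanced. As above, a state that favours $\theta$ is not blind. Its partition therefore refines $[\theta]$ and has at most $C+g$ blocks.

A permutation $\pi$ with $\pi\theta=\theta$ preserves $\mathcal N(\theta)$. By (4), the states $s$ and $\pi s$ then have the same pair $(\alpha_r,\beta_r)$. Up to these permutations, a refinement is determined by the sizes of the pieces in each true cluster.

Omit one piece from each cluster. At most $g$ pieces remain, and they determine all the sizes. Each is described by its cluster and its size, for which there are at most $m$ choices in total. So there are at most $(m+1)^g$ types of refinement.

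Lemma 5 applies with $M=U(m+1)^g$ and gives $k=O_{C,g}(n\Delta^2\sqrt{Um^gR})$. Together with (5), this proves the lower bound. ∎
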